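# A Fixed Number of Shared Features Cannot Replace an Ensemble: Worst-Case Lower Bounds for Nonlinear Task Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Model Zoo predicts each task with several small models, on the premise that dividing capacity relieves competition among tasks. We prove worst-case forms of this premise against learners with an *arbitrary* shared feature generator and *nonlinear* task-specific heads.

First, we give $n$ explicit tasks whose probabilities are produced by $k$ models with one feature each. Heads of fixed architecture that use $K<k$ exponentials or logarithms need at least $n(1-K/k)$ shared features to approximate them arbitrarily well. Second, for any fixed number of features and size of piecewise-polynomial heads, such as ReLU networks, there are tasks that three models classify perfectly while the learner stays near chance. Third, when such heads use $K$ linear readouts, there are tasks on which their best error is that of the best function of $K$ parities of the models' votes. Hence a majority of $k$ models can require $k$ readouts.

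In the last two results the tasks depend on the size bounds and have their own input distributions. We give no explicit bound on their number.

## 1 Introduction

A learner that meets many tasks can give them one representation, or it can keep several models and combine their predictions. Ramesh and Chaudhari (2022) argue for the second choice. Their Model Zoo sometimes beats a single multi-head network trained on all tasks together, and they attribute this to competition for capacity. Their theorem is an upper bound on the risk of one pooled hypothesis. It leaves open whether a wider network, better features or stronger heads would remove the advantage. We show that, in the worst case, the advantage survives in three senses.

**1. A shared representation must grow linearly.** We exhibit tasks whose probabilities a zoo of $k$ models outputs exactly. Suppose a learner has $D$ features, and head $i$ has a fixed architecture with $K_i\le k$ exponentials or logarithms. Arbitrarily high precision on $n$ tasks requires
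$$kD+\sum_i K_i\ge kn .$$
The heads may have any depth and any number of ReLU and arithmetic operations.

**2. Three models can defeat all piecewise-polynomial heads of a given size.** Given the number of features and the size of the heads, we construct finitely many tasks on which the average classification error is nearly $1/2$. Averaging the probabilities of three four-feature models makes no error.

**3. Each additional readout adds power.** For piecewise-polynomial heads of a given size that use $K$ linear readouts, we determine the best error on a hard family, up to an arbitrarily small term. Such a head cannot match the majority of $k>K$ models. It is near chance when $K\ll k$.

**4. A reduction to polynomials.** The last two results rest on one structural fact. On suitable task families, boundedly many linear tests of boundedly many arbitrary features behave jointly like polynomial tests of the zoo's logits.

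These results concern what a learner can represent. They make no claim about training.

## 2 What a shared feature generator can and cannot do

We (i) define the learners, (ii) treat the prediction of probabilities, and (iii) turn to classification.

### 2.1 Problem formulation

A task is a distribution on $X\times\{\pm1\}$, and its identity is known at test time. A learner consists of a feature generator $h:X\to\mathbb R^D$ and one head per task. The generator can be any function, and everything may be chosen with full knowledge of the tasks. Our lower bounds therefore apply to multi-task learners, and to continual learners with unlimited replay.

A **zoo of $k$ models** has $k$ feature generators, each with one affine logit per task. It averages the probabilities $\sigma(\text{logit})$, where $\sigma(t)=1/(1+e^{-t})$, and predicts $+1$ if the average exceeds $1/2$.

We compare it with two kinds of heads.

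- A **circuit head** is a fixed finite program acting on the features and on arbitrary real task-specific weights. Each step applies $\exp$, $\log|\cdot|$ (set to $0$ at $0$), or a semialgebraic function of earlier values. Semialgebraic steps include arithmetic, roots, comparisons and ReLU. A sigmoid costs one exponential.
- A **$(J,\Delta)$-polynomial head** outputs a function of the truth values of $J$ inequalities $Q_j>0$, where the $Q_j$ are polynomials of degree at most $\Delta$ in the features. The polynomials and the function are task-specific. The head has **$K$ readouts** if all the $Q_j$ are polynomials of degree at most $\Delta$ in $K$ task-specific affine functions of the features.

A ReLU classifier of fixed architecture is a $(J,\Delta)$-polynomial head, with $J,\Delta$ independent of its weights. If it sees the features only through a first layer of width $K$, it has $K$ readouts.

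### 2.2 Matching a zoo's probabilities requires linear growth

Let $X=[0,1]$. Let the numbers $\lambda_{ib}$ be linearly independent over $\mathbb Q$, for example the square roots of distinct primes. Task $i$ has uniform inputs and gives label $+1$ with probability
$$p_i(x)=\frac1k\sum_{b=1}^k\sigma(\lambda_{ib}x).$$
A zoo of $k$ models, each with the single feature $x$, outputs every $p_i$.

**Theorem 1 (Features against sigmoids).** *Fix $D$ and the architectures of $n$ circuit heads. Let $K_i$ count the exponentials and logarithms in head $i$. For every $\delta>0$ there is $\epsilon>0$ such that the following holds for every $h:[0,1]\to\mathbb R^D$ and all weights. Outside a set of inputs of measure at most $\delta$, the outputs $\hat p_i$ satisfy*
$$\sum_{i:\ |\hat p_i(x)-p_i(x)|\le\epsilon}\max(k-K_i,0)\ \le\ kD .$$

Suppose all $K_i\le K<k$. At most inputs, the learner is then $\epsilon$-accurate on no more than $kD/(k-K)$ tasks. If $D<n(1-K/k)$, Pinsker's inequality shows that its average excess cross-entropy is bounded away from zero, uniformly over measurable generators and weights. This covers the multi-head learner ($K=1$) and every zoo with fewer than $k$ models, in exact arithmetic.

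**Remark (One feature is worth $k$ sigmoids).** The inequality is sharp up to one feature. Use $x$ as a feature, store $p_1,\dots,p_{D-1}$ in the others, and give every remaining task $k$ sigmoids. The left side is then $k(D-1)$.

### 2.3 Competition can drive accuracy to chance

The loss in Theorem 1 may be small. To get large classification error, we let tasks have different input distributions.

A **$k$-row family** has a finite input set $X\subset\mathbb R^{k\times4}$ and finitely many weighted tasks. Task $i$ has an input distribution and logits
$$z_i(x)=(x\theta_i-c_i)/\rho_i\in\mathbb R^k,\qquad \theta_i\in\mathbb R^4,\ c_i\in\mathbb R^k,\ \rho_i>0 .$$
Coordinate $b$ is the logit of a model whose four features are row $b$ of $x$. Average error uses the task weights. Repeating tasks makes the weights uniform, at an arbitrarily small cost in the bounds. We set $\operatorname{sgn}0=-1$.

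**Theorem 2 (Three models).** *For all $D,J,\Delta$ and $\epsilon>0$ there is a 3-row family, labeled by its zoo of three models, on which every learner with $D$ features and $(J,\Delta)$-polynomial heads has average error at least $1/2-\epsilon$.*

**Remark (The error is due to competition).** Each task alone is solved with one feature, namely its label. The failure comes entirely from sharing.

**Remark (Averaging probabilities matters).** An average of logits is one linear head on concatenated features. So is the decision of a two-model zoo, since $\sigma(s)+\sigma(t)>1$ exactly when $s+t>0$. Thus three is the smallest possible number in Theorem 2.

### 2.4 Readouts cannot be traded for width or depth

Now let the label be a function $\Psi:\{\pm1\}^k\to\{\pm1\}$ of the votes $\operatorname{sgn}z_i(x)$. For odd $k$, the zoo computes the majority once its logits are slightly shifted and scaled up.

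A *parity* is a product of some of the votes. Let $e_K(\Psi)$ be the least error with which a function of $K$ parities predicts $\Psi$ from uniformly random votes.

**Theorem 3 (The value of $K$ readouts).** *For all $\Psi$, positive integers $D,J,\Delta,K$ and $\epsilon>0$, there is a $k$-row family with labels $\Psi(\operatorname{sgn}z_i(x))$ such that:*

1. *every learner with $D$ features and $(J,\Delta)$-polynomial heads with $K$ readouts has average error at least $e_K(\Psi)-\epsilon$;*
2. *some learner with $5^k$ features, using only the signs of $K$ readouts, has average error at most $e_K(\Psi)+\epsilon$.*

*For majority and $K<k$, we have $e_K>0$ and $e_K\ge\frac12-\frac32\sqrt{K/(k-K)}$.*

**Remark (Smaller zoos).** The theorem covers $K$ models whose probabilities are rounded to a fixed number of digits and then combined by any task-specific rule. It also covers a large ReLU network placed after $K$ unrounded logits, although such a network makes far more than $K$ tests.

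## 3 Polynomials as a local model of arbitrary features

**Theorem 4 (Reduction to polynomials).** *Let $\nu$ be a probability distribution with bounded density on $[-1,1]^k$. For all $d,J$ and $\epsilon>0$ there is a $k$-row family with the following property. For every $u:X\to\mathbb R^d$ and all vectors $v_{i1},\dots,v_{iJ}\in\mathbb R^d$, there is a random tuple $(i,x,P_1,\dots,P_J,\zeta)$ such that:*

1. *the law of $(i,x)$ is within total variation $\epsilon$ of that of a random task and its input;*
2. *the $P_j$ are nonzero polynomials on $\mathbb R^k$ of degree at most $d$;*
3. *$\zeta\sim\nu$ is independent of $(i,P_1,\dots,P_J)$;*
4. *with probability at least $1-\epsilon$, we have $\|z_i(x)-\zeta\|\le\epsilon$ and $\operatorname{sgn}\langle u(x),v_{ij}\rangle=\operatorname{sgn}P_j(\zeta)$ for all $j$.*

The input is a sum of Gaussian increments at many scales, and a task looks at one scale. A $d$-dimensional vector produces only polynomially many sign patterns on a list of tests. At a typical scale, a test therefore ignores the directions that its task does not see (Lemma 5). The same holds for the relative sizes of two tasks' scores (Lemma 6). With many more task directions than features, the scores are linearly dependent, and this forces them to be polynomial (Lemma 7).

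## 4 Related Work

**Learning from multiple tasks.** Baxter (2000) shows the statistical benefit of a shared representation when a good one exists. Hanneke and Kpotufe (2022) show that adapting to unknown task relatedness can be impossible. Our obstruction persists with infinite data and known tasks.

**Limits of linear heads.** With linear heads, the number of features needed is the sign-rank (Ben-David et al., 2002; Forster, 2002). Kamath et al. (2020) study approximate variants. Bun et al. (2021) and Hatami et al. (2022) study how sign-rank behaves under intersection. Bun and Juvekar (2026) prove a bound of $2^{\Omega(m)}$ for two halfspaces in dimension $m$. A small nonlinear head computes such intersections, so these bounds do not reach our learners. The case $K=1$ of Theorem 3 belongs to this linear theory, and our contribution concerns the stronger heads.

Counting gives hard classes of small VC dimension (Alon et al., 2016; Bindua et al., 2026). It supplies no small ensemble that solves them.

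**Sources of the techniques.** Counting independent derivatives goes back to work on Hilbert's thirteenth problem. Transcendence-degree lower bounds go back to Motzkin and Belaga. The weakness of polynomial thresholds on intersections originates with Minsky and Papert (1969). Lemma 5 uses nested random windows in the spirit of Drucker (2013). Lemma 7 uses differencing of ridge functions (Diaconis and Shahshahani, 1984) and self-correction (Rubinfeld and Sudan, 1996). The exact count in Theorem 3 comes from the Bröcker–Scheiderer theorem.

## 5 Discussion

In the worst case, the number of models consulted by a task is a resource that a fixed amount of shared capacity cannot replace.

Two gaps remain. The proofs use compactness, so they give neither the precision in Theorem 1 nor the number of tasks in Theorems 2 and 3. For heads that use exact exponentials, we bound the error in probabilities, but we do not prove a constant classification error.

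## A Proofs

### A.1 Proof of Theorem 1

The real exponential field is o-minimal (Wilkie, 1996). We use three consequences, which also hold in its elementary extensions (van den Dries, 1998):

- the subsets of the line in a definable family are unions of boundedly many points and intervals;
- definable functions of one variable are piecewise $C^k$;
- definable families of nonempty sets have definable choice functions.

**The true derivatives are independent.** The functions $s_{ib}=\sigma(\lambda_{ib}x)$ are algebraically independent over $\mathbb R$, because the functions $e^{\lambda_{ib}x}$ are. We have
$$p_i^{(j)}=\frac1k\sum_b\lambda_{ib}^j\,q_j(s_{ib}),\qquad q_0(s)=s,\quad q_{j+1}=s(1-s)q_j',$$
and $\deg q_j=j+1$. For fixed $i$, consider the Jacobian determinant of these expressions, for $0\le j<k$, in the variables $s_{ib}$. Its top-degree part is a nonzero multiple of the Vandermonde determinant of the $\lambda_{ib}s_{ib}$. Hence the functions $p_i^{(j)}$, over all $i$ and $j<k$, are algebraically independent.

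**Removing the generator.** Fix a set of tasks $I$ with $kD+\sum_{i\in I}K_i<k|I|$. There are finitely many such sets. It therefore suffices to show that
$$\{x\in[0,1]:\ \exists u\in\mathbb R^D\ \forall i\in I,\ |\mathrm{head}_i(u,w)-p_i(x)|\le\epsilon\}$$
has measure tending to zero with $\epsilon$, uniformly in the weights $w$.

Suppose not. These sets have boundedly many components. So along some sequence $(w_m,\epsilon_m)$ with $\epsilon_m\to0$, they all contain one interval $U$ with rational endpoints.

Pass to a nonprincipal ultrapower of the real exponential field, where this sequence defines weights $w$ and an infinitesimal $\epsilon$. Let $\mathcal M$ be the definable closure of $w$, $\epsilon$, the $\lambda_{ib}$ and the constants of the architectures. It is a countable field. The standard parts of its finite elements form a countable field $\mathbb F\subset\mathbb R$.

Definable choice gives an $\mathcal M$-definable function $u(x)$ such that $\hat p_i(x)=\mathrm{head}_i(u(x),w)$ is within $\epsilon$ of $p_i(x)$ throughout $U$, for $i\in I$.

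Choose a real $x_0\in U\setminus\mathbb F$ at which the numbers $p_i^{(j)}(x_0)$, for $i\in I$ and $j<k$, are algebraically independent over $\mathbb F$. By analyticity, only countably many points are excluded. No element of $\mathcal M$ is infinitely close to $x_0$. Hence every $\mathcal M$-definable property that holds at $x_0$ holds on a neighborhood of positive real radius. In particular, all the functions involved are $C^k$ there.

**The derivatives are matched.** Put $g=\hat p_i-p_i$. Suppose $|g^{(j)}(x_0)|$ exceeds a positive rational. Then it does so on such a neighborhood. By the mean value theorem, a $j$th finite difference of $g$ with a small real step is not infinitesimal. This contradicts $|g|\le\epsilon$. So $\hat p_i^{(j)}(x_0)$ has standard part $p_i^{(j)}(x_0)$.

**The learner's derivatives are dependent.** Let $F$ be the field generated over $\mathcal M$ by the coordinates of $u(x_0),\dots,u^{(k-1)}(x_0)$, and by the values at $x_0$ of all exponential and logarithmic steps of the heads in $I$. Its transcendence degree over $\mathcal M$ is at most $kD+\sum_{i\in I}K_i$.

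We claim that $a^{(j)}(x_0)$ is algebraic over $F$ for every step $a(x)$ and every $j<k$. Use induction on the steps, and then on $j$.

- If $a=e^b$ or $a=\log|b|$, then $a(x_0)\in F$, and we differentiate $a'=ab'$ or $a'=b'/b$. If a logarithm has $b(x_0)=0$, then $a$ vanishes near $x_0$.
- If the step is semialgebraic, then $a(x_0)$ is algebraic over $\mathcal M$ and the earlier values. Its minimal polynomial gives an identity $Q(\text{earlier values},a)=0$ with $\partial Q/\partial a\ne0$ at $x_0$. The identity holds near $x_0$. Differentiate it $j$ times and solve for $a^{(j)}$.

Thus a nonzero polynomial over $\mathcal M$ vanishes at the $k|I|$ numbers $\hat p_i^{(j)}(x_0)$. Divide by its coefficient of largest absolute value and take standard parts. This gives a nonzero relation over $\mathbb F$ among the $p_i^{(j)}(x_0)$, a contradiction. ∎

### A.2 Three lemmas

Let $\gamma$ be the standard Gaussian on $\mathbb R^{k\times4}$. An event is **$\eta$-determined** by a random variable $Y$ if it differs with probability at most $\eta$ from an event in the $\sigma$-field of $Y$.

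We often use absolute continuity in the following form. If Borel sets have probability tending to zero under a fixed nondegenerate Gaussian, then they do so under every fixed law with a density.

**Lemma 5.** *For all $d,S,\eta$ there are $T$ and a random level $t\in\{1,\dots,T\}$ with the following property. Let $g_1,\dots,g_T\sim\gamma$ be independent of each other and of $t$. Given $\rho_1,\dots,\rho_T>0$, put*
$$x=\sum_r\rho_rg_r,\qquad x_{<t}=\sum_{r<t}\rho_rg_r .$$
*Let $u$ and $w_1,\dots,w_S$ be Borel maps into $\mathbb R^d$, and let $\pi_1,\dots,\pi_S$ be linear maps on $\mathbb R^{k\times 4}$. Then there is a random environment $\mathcal E$, which determines a level $t$, a point $x_0$ and a Borel map $a\mapsto x(a)$, such that for $a\sim\gamma$ independent of $\mathcal E$:*

1. *$(t,x_0,a,x(a))$ is within total variation $\eta$ of $(t,x_{<t},g_t,x)$;*
2. *each event $\{\langle u(x(a)),w_s(t,\pi_sx_0)\rangle>0\}$ is $\eta$-determined by $(\mathcal E,\pi_sa)$.*

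*Proof.* Number in preorder the vertices of a complete $Q$-ary tree with $m$ generations. Let $t_1<\dots<t_m$ be a uniform root-to-leaf path. Let $j$ be uniform in $\{1,\dots,m\}$, and put $t=t_j$. Define
$$b_{si}=\mathbf 1\{\langle u(x),w_s(t_i,\pi_sx_{<t_i})\rangle>0\},\qquad L=(b_{si})_{s\le S,\,i<j}.$$
Let $W$ consist of the path, $j$, $L$, and all $g_r$ with $r\le t_m$ and $r\ne t$.

Fix the path and $j$. The subtree of $t$ is an interval that starts at $t$ and contains $t_m$. So the chain rule gives
$$I(g_t;W)\le I\big((g_r)_{r\in\text{subtree}(t)};L\mid (g_r)_{r<t}\big).$$
This is zero if $j=1$. Otherwise, once $t_{j-1}$ is fixed, $L$ does not depend on the choice of its child. The children's subtrees are consecutive intervals, so their right-hand sides sum to at most $H(L)\le mS$. Averaging gives $I(g_t;W)\le mS/Q$.

Next fix $s$, and condition on the path and on $(\pi_sg_r)_{r\le t_m}$. The $m$ test vectors are now fixed. By Sauer's lemma, $(b_{si})_{i\le m}$ takes at most $(m+1)^d$ values. The pair $(W,\pi_sg_t)$ determines both this conditioning and $(b_{si})_{i<j}$. The chain rule therefore gives
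$$H(b_{sj}\mid W,\pi_sg_t)\le d\ln(m+1)/m .$$
The best predictor of a bit has error at most its conditional entropy.

Realize the conditional law of $x$ as a Borel function of $(W,g_t,\xi)$, where $\xi$ is an independent uniform variable. Put $\mathcal E=(W,\xi)$ and $x_0=x_{<t}$, and replace $g_t$ by an independent $a$. By Pinsker's inequality, this changes the joint law by at most $\sqrt{mS/Q}$. Choose $m$ and then $Q$ large. ∎

For $\tau\in\mathcal T_G=\{1/G,2/G,\dots,1\}^3$, let $U_\tau$ be the $4\times3$ matrix with $U_\tau\omega=(\omega,\tau\cdot\omega)$.

**Lemma 6.** *Let $\omega,\omega'\in\mathbb Z^3$ be linearly independent, and let $a\sim\gamma$. Suppose each event $A_\tau$, $\tau\in\mathcal T_G$, is $\eta$-determined by $aU_\tau$. Suppose also that $A_\tau$ and $A_{\tau'}$ are nested whenever $U_\tau$ and $U_{\tau'}$ agree on $\omega,\omega'$.*

*If $\eta$ is small enough in terms of $k,G,\omega,\omega'$, then $A_\tau$ is $\eta_\tau$-determined by $(aU_\tau\omega,aU_\tau\omega')$, where the average of $\eta_\tau$ is at most $C(\omega,\omega')/G$.*

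*Proof.* Group the $\tau$ by the value of $(\tau\cdot\omega,\tau\cdot\omega')$. There are $O(G^2)$ groups. Within a group, $y=(aU_\tau\omega,aU_\tau\omega')$ does not depend on $\tau$.

Complete $\omega,\omega'$ to a basis with $\omega''$, and put $y_\tau=aU_\tau\omega''$. Let $\tilde A_\tau$ be the event in $(y,y_\tau)$ that approximates $A_\tau$. Put $p_\tau=\Pr(\tilde A_\tau\mid y)$ and $m_\tau=\min(p_\tau,1-p_\tau)$. We can take $\eta_\tau=\eta+\mathbb Em_\tau$.

For distinct $\tau,\tau'$ in a group, $(y,y_\tau,y_{\tau'})$ is a nondegenerate Gaussian. If $A_\tau\subseteq A_{\tau'}$, then $\tilde A_\tau\setminus\tilde A_{\tau'}$ has probability at most $2\eta$. When $y_\tau$ and $y_{\tau'}$ are instead drawn independently given $y$, its probability is $\mathbb E[p_\tau(1-p_{\tau'})]$. By absolute continuity, $\mathbb E[m_\tau m_{\tau'}]\to0$ as $\eta\to0$, uniformly over the events.

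Within a group,
$$\sum_\tau m_\tau\le\tfrac12+\sum_{\tau\ne\tau'}\sqrt{m_\tau m_{\tau'}} .$$
For small $\eta$ this has expectation at most $1$. Sum over the groups and divide by $G^3$. ∎

**Lemma 7.** *Let $N=2d(d+2)$. Let $\omega_1,\dots,\omega_N\in\mathbb R^3$ be such that any three are linearly independent. For every $\delta>0$ there is an integer $M$ with the following property.*

*Let $\bar a$ be a standard Gaussian $k\times3$ matrix, and put $z_l=\bar a\omega_l$. Let $u$ be a random vector in $\mathbb R^d$, jointly distributed with $\bar a$. Let $v_l$ be unit vectors with $\sum_lv_lv_l^\top=(N/d)I$. Assume $f_l=\langle u,v_l\rangle\ne0$ almost surely, and put $r_{ll'}=\ln|f_l/f_{l'}|$. Suppose that:*

- *$\operatorname{sgn}f_l=\psi_l(z_l)$ with probability at least $1-1/M$, for Borel functions $\psi_l:\mathbb R^k\to\{\pm1\}$;*
- *for $l\ne l'$ and integers $|q|\le M^2$, the event $\{r_{ll'}>q/M\}$ is $M^{-3}$-determined by $(z_l,z_{l'})$.*

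*Then some $\psi_l$ agrees on $[-1,1]^k$ with the sign of a nonzero polynomial of degree less than $d$, outside a set of Lebesgue measure at most $\delta$. Every sufficiently large $M$ has this property.*

*Proof.* Otherwise take counterexamples with $M\to\infty$. We pass to subsequences freely. "With high probability" (w.h.p.) means with probability tending to one, and $o_P(1)$ denotes convergence to zero in probability.

**Step 1: comparisons.** Call $l$ *large* if $|f_l|\ge\|u\|/\sqrt{2d}$. Since $\sum_lf_l^2=(N/d)\|u\|^2$, at least $N/(2d)=d+2$ indices are large.

Choose a set $B$ of $d$ indices that maximizes $|\det(v_b)_{b\in B}|$, and make it constant along the sequence. Cramer's rule gives
$$f_l=\sum_{b\in B}c_{lb}f_b,\qquad |c_{lb}|\le1. \tag{1}$$

Arrange that every $r_{ll'}$ converges in law on $[-\infty,\infty]$. Under a limit law, the mass of $\{C\le|r|<\infty\}$ vanishes as $C\to\infty$. So if integers $R\le M$ tend to infinity slowly enough,
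$$\lim_{C\to\infty}\limsup_M\Pr(C\le|r_{ll'}|\le2R)=0. \tag{2}$$

Write $l\succeq l'$ for $r_{ll'}>-R$. By (2), this relation is transitive w.h.p. For large $M$, a large index dominates every index. By hypothesis, there are Borel sets $A_{ll'}$ such that w.h.p. $l\succeq l'$ exactly when $(z_l,z_{l'})\in A_{ll'}$.

**Step 2: heights.** Give $B\times\mathbb R^k$ the measure $\mu$ that equals the law of $z_b$ on the copy indexed by $b$. For $l\notin B$ put
$$V_l=\{(b,z):(z_l,z)\in A_{lb}\},\qquad H_l=\mu(V_l)\in[0,d].$$
Both are functions of $z_l$.

Any three of the $z_l$ are jointly nondegenerate. So a statement about three of them holds w.h.p. if and only if it does when one is replaced by an independent copy. Transitivity thus gives, for distinct $l,l'\notin B$,
$$\mathbf 1\{(z_l,z_{l'})\in A_{ll'}\}\ \mu(V_{l'}\setminus V_l)=o_P(1). \tag{3}$$

Let $(H_l)$ converge in law to $(H_l^\infty)$. At least two large indices lie outside $B$. By (3), the maximum of the $H_l^\infty$ is almost surely attained at least twice. Let $h^*$ be the essential supremum of this maximum.

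The joint density of $(z_l,z_{l'})$, relative to the product of its marginals, is square integrable. By Cauchy–Schwarz, an event in $z_l$ and an event in $z_{l'}$, each of probability at most $p$, occur together with probability $o(p)$ as $p\to0$. This bound is uniform over the events.

Take $h<h^*$ that is an atom of no $H_l^\infty$, and put $p=\max_l\Pr(H_l^\infty>h)>0$. Whenever one height exceeds $h$, another does too. Hence $p\le N\cdot o(p)$, which forces $p\ge p_0$ for some $p_0>0$ independent of $h$. Letting $h\uparrow h^*$, we find $l_0\notin B$ with $\Pr(H_{l_0}^\infty=h^*)\ge p_0$.

**Step 3: a reference score.** It follows that there are sets $Z=Z_M$ with $\Pr(z_{l_0}\in Z)\ge p_0/2$, on which $H_{l_0}\ge h^*-o(1)$. We may take them inside a fixed ball. Every height is at most $h^*+o_P(1)$.

Let $l\notin B\cup\{l_0\}$. On the event that $z_{l_0}\in Z$ and $(z_l,z_{l_0})\in A_{ll_0}$, equation (3) gives
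$$\mu(V_l\setminus V_{l_0})=H_l-H_{l_0}+\mu(V_{l_0}\setminus V_l)=o_P(1).$$
Return from the independent copy of $z_b$ to $z_b$ itself. We find that w.h.p. the conditions $z_{l_0}\in Z$, $l\succeq l_0$ and $l\succeq b$ imply $l_0\succeq b$.

Some such $l$ is always large. So w.h.p., $z_{l_0}\in Z$ implies $l_0\succeq b$ for all $b\in B$. By (1), $\|u\|\le d\sqrt{2d}\max_{b\in B}|f_b|$. Together with (2), this shows that $Y=\|u\|/|f_{l_0}|$ is tight on the event $\{z_{l_0}\in Z\}$.

Choose constants $C_i$ with $\Pr(z_{l_0}\in Z,\ Y>C_i)\le4^{-i}p_0/10$ for all $M$ and $i\ge1$. The approximations in the hypotheses all hold outside an event of probability $O(1/M)$. By Markov's inequality there is $z^*=z^*_M\in Z$ such that, conditionally on $z_{l_0}=z^*$:

- $\Pr(Y>C_i)\le2^{-i}$ for every $i$;
- all the approximations hold w.h.p.

From now on we work under this conditioning.

**Step 4: finite differences.** The approximated threshold events determine $r_{ll_0}$, clipped to $[-M,M]$, to within $1/M$. Since $Y$ is tight, there are Borel functions $g_l$ with $\operatorname{sgn}g_l=\psi_l$ everywhere and
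$$g_l(z_l)=f_l/|f_{l_0}|+o_P(1)\qquad(l\ne l_0).$$
These variables are tight. For $l\notin B\cup\{l_0\}$, equation (1) gives
$$g_l(z_l)=\sum_{b\in B}c_{lb}\,g_b(z_b)+o_P(1). \tag{4}$$

We can write $z_l=\alpha_lz^*+w\bar\omega_l$. Here $w$ is a standard Gaussian $k\times2$ matrix, and the vectors $\bar\omega_l\in\mathbb R^2$, for $l\ne l_0$, are pairwise linearly independent.

Fix $l\notin B\cup\{l_0\}$. For $b\in B$, choose $e_b$ with $e_b\cdot\bar\omega_b=0$ and $e_b\cdot\bar\omega_l=1$. Let $\xi_b\in\mathbb R^k$ be independent, with a smooth density $\varphi$ that is positive exactly on the open unit ball. Put $\xi_S=\sum_{b\in S}\xi_b$.

By absolute continuity, (4) also holds at each point $w+\sum_{b\in S}\xi_be_b^\top$. The alternating sum over $S$ cancels every $g_b$, so
$$\sum_{S\subseteq B}(-1)^{|S|}g_l(z+\xi_S)=o_P(1) \tag{5}$$
for $z=z_l$. Since $z^*$ is bounded, both (5) and tightness also hold for $z$ uniform on any fixed ball.

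**Step 5: the limit is a polynomial.** Fix a ball. By tightness and the boundedness of $\varphi$, there is $C$ with the following property. For every $z$ in the ball, with probability at least $1/2$, all terms of (5) with $S\ne\emptyset$ have absolute value at most $C$.

Outside a set of $z$ of vanishing measure, the sum (5) is at most $1$ in absolute value with probability greater than $1/2$. For those $z$ we get $|g_l(z)|\le2^dC+1$. So on each ball we may truncate $g_l$ at a constant, changing it only on a set of vanishing measure.

Truncate on a ball whose radius is larger by $d$, and average (5) over the $\xi_b$. On the original ball, this expresses the truncated $g_l$ as a signed sum of convolutions of a bounded function with fixed smooth kernels, up to $o(1)$ in $L^1$.

By Arzelà–Ascoli and a diagonal argument, a subsequence of $g_l$ converges locally in measure to a smooth function $P_l$. By (5), its small $d$-fold differences vanish. Hence it is a polynomial of degree less than $d$.

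Do this for every $l\notin B\cup\{l_0\}$. One of these indices is always large, and then $|f_l/f_{l_0}|\ge1/\sqrt{2d}$. So some $P_l$ is nonzero. Its zero set is null, and therefore $\psi_l=\operatorname{sgn}g_l\to\operatorname{sgn}P_l$ locally in measure. This contradicts the choice of counterexamples. ∎

### A.3 Proof of Theorem 4

We use the following theorem of Forster (2002). If $v_1,\dots,v_N\in\mathbb R^d$, with $N\ge d$, and any $d$ of them are linearly independent, then some invertible $A$ satisfies
$$\sum_l\frac{(Av_l)(Av_l)^\top}{\|Av_l\|^2}=\frac Nd\,I .$$

Append a constant feature and let $d$ denote the new dimension. We now seek polynomials of degree less than $d$. The family will be finite, so we may perturb the vectors $v_{ij}$ without changing any test. We arrange that no inner product vanishes and that, for each $j$, any $d$ of the vectors are linearly independent. It suffices to obtain failure probability $O(\epsilon)$.

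**The family.** Put $N=2d(d+2)$, and take $N_1\ge\max(N,JN/\epsilon)$. Let $\omega_l=(1,l,l^2)$ for $l\le N_1$. Draw $l$ and $\tau\in\mathcal T_G$ uniformly, and set $\theta=U_\tau\omega_l$.

Let $\phi_\theta$ be the density of $\nu$ with respect to the law of $a\theta$, where $a\sim\gamma$. Both $\phi_\theta$ and the Lebesgue density of $\nu$ are bounded by a constant $\Lambda$ that does not depend on $G$.

Put $\delta=\epsilon/(J\Lambda)$. Take $M$ from Lemma 7, large enough for all $N$-subsets of the $\omega_l$. Below we choose $G$ large and then $\eta$ small. Neither choice depends on the learner, and neither does the number $S$ of tests.

Draw $t$ and the $g_r$ as in Lemma 5, with $\rho_r=\rho^r$. Reweight their law by $\phi_\theta(g_t\theta)$. The task is $(\theta,c,\rho_t)$ with $c=x_{<t}\theta$, and the input is $x$. Then
$$(x\theta-c)/\rho_t=g_t\theta+\sum_{r>t}\rho^{r-t}g_r\theta .$$
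Take $\rho$ small, and then round $x$ and $c$ to a sufficiently large and fine finite grid. The rounded logits are within $\epsilon$ of $g_t\theta$ with probability at least $1-\epsilon$. This joint law defines the family. Through the rounding, any learner gives finitely valued Borel functions of the unrounded variables.

**The tests.** Fix $j$ and $\tau$. Let $v_l$ be the $j$th vector of the task with direction $U_\tau\omega_l$, level $t$ and offset $x_0U_\tau\omega_l$. We apply Lemma 5 to the following tests, for all $j$ and $\tau$.

1. For each $l$, the vector $v_l$, with $\pi(x)=xU_\tau\omega_l$.
2. For each $N$-subset $I$, take Forster's matrix $A$ for $(v_l)_{l\in I}$ and put $\kappa_l=1/\|Av_l\|$. For distinct $l,l'\in I$ and integers $|q|\le M^2$, use the four vectors $\pm\kappa_lv_l\pm e^{q/M}\kappa_{l'}v_{l'}$, with $\pi(x)=xU_\tau$.

Each vector is a function of $(t,\pi x_0)$, as required. By Markov's inequality, with probability at least $1-S\sqrt\eta$ over $\mathcal E$, every test is conditionally $\sqrt\eta$-determined by its $\pi a$. Fix such an environment.

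**From tests to polynomials.** For each $j,\tau,I$, put
$$f_l=\kappa_l\langle u(x(a)),v_l\rangle=\big\langle A^{-\top}u(x(a)),\ Av_l/\|Av_l\|\big\rangle .$$
The event $\{|f_l|>e^{q/M}|f_{l'}|\}$ is $4\sqrt\eta$-determined by $aU_\tau$.

Suppose $U_\tau$ and $U_{\tau'}$ agree on $\omega_l,\omega_{l'}$. Then they give the same two tasks, and only the constants $\kappa$ differ. The corresponding events are upper level sets of one function, so they are nested. Thus Lemma 6 applies.

The number of tuples $(j,I,l,l',q)$ does not depend on $G$. Take $G$ large and then $\eta$ small. By Markov's inequality, for all but an $\epsilon$ fraction of $\tau$, all these events are $2^{-k}M^{-3}$-determined by their pairs $(aU_\tau\omega_l,aU_\tau\omega_{l'})$.

The rows of $\bar a=aU_\tau$ have covariance $I+\tau\tau^\top$, whose determinant is at most $4$. Reweighting to make $\bar a$ standard therefore increases probabilities by a factor of at most $2^k$. So Lemma 7 applies to every $I$, with $\psi_l$ the predictor supplied by the first kind of test.

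It follows that, for each $j$, fewer than $N$ of the functions $\psi_l$ fail its conclusion. All but an $\epsilon$ fraction of the $l$ thus have suitable polynomials $P_1,\dots,P_J$. To choose them measurably, take the first nonzero polynomials with rational coefficients that achieve error $2\delta$. In the exceptional cases put $P_j=1$.

Finally, reweight the law of $a$ by $\phi_\theta(a\theta)$, and set $\zeta=a\theta$. Then $\zeta\sim\nu$ is independent of $(\mathcal E,\tau,l)$, which determines the task and the polynomials. The input is the rounding of $x(a)$. By Lemma 5, the joint law of the task, the input and $\zeta$ is within $\Lambda\eta$ of the one used to define the family.

Outside the exceptional $(\mathcal E,\tau,l)$, some sign disagrees with probability at most $J\Lambda(\sqrt\eta+2\delta)$. For small $\eta$, all the errors are $O(\epsilon)$. ∎

### A.4 Proof of Theorem 2

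Polynomial tests of $h(x)$ are linear tests of its $d=\binom{D+\Delta}{\Delta}$ monomials of degree at most $\Delta$. Over the square $|\zeta_1|,|\zeta_2|\le1/10$, the zoo's decision boundary is the graph of
$$\beta(\zeta_1,\zeta_2)=-2\operatorname{artanh}\big(\tanh(\zeta_1/2)+\tanh(\zeta_2/2)\big).$$

No nonzero polynomial vanishes identically on this graph. To see this, suppose $P$ vanishes on it, and fix $t\in(0,1/10)$. The function $\beta(\cdot,t)$ is analytic on $(-\infty,1/10)$. It approaches a finite limit $L$ exponentially fast at $-\infty$, and never equals $L$.

By analytic continuation, $P(s,t,\beta(s,t))=0$ on this half-line. Write the identity as
$$\sum_jq_j(s)\,(\beta(s,t)-L)^j=0$$
with polynomials $q_j$. The first nonzero $q_j$ would have to decay exponentially, which is impossible. So $P(\cdot,t,\cdot)=0$ for all such $t$, and $P=0$.

Let $\nu$ be the law of $(\zeta_1,\zeta_2,\beta+\eta s)$, with $(\zeta_1,\zeta_2)$ uniform on the square and $s$ independent and uniform on $[-1,1]$. The label is $\operatorname{sgn}s$.

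By analyticity, a nonzero polynomial vanishes on only a null subset of the graph. The polynomials of degree at most $d$ with unit coefficient norm form a compact set, and their gradients are uniformly bounded on the cube. So for small $\eta$, each has a sign that is constant in $s$ with probability at least $1-\epsilon/(2J)$ over $(\zeta_1,\zeta_2)$. Any function of $J$ such signs therefore has error at least $1/2-\epsilon/2$.

Apply Theorem 4 to $\nu$ with a sufficiently small tolerance. The boundary is $\nu$-null, so the labels of $z_i(x)$ and $\zeta$ agree with probability as close to one as desired. Since $\zeta$ is independent of the task and the polynomials, the bound transfers to the learner. ∎

### A.5 Proof of Theorem 3

We use the Bröcker–Scheiderer theorem (Bochnak et al., 1998, §6.5). Over any real closed field, a subset of $K$-dimensional space defined by finitely many simultaneous strict polynomial inequalities can be defined by $K$ strict polynomial inequalities.

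If the original system has $J$ inequalities of degree at most $\Delta$, the new degrees can be bounded by some $\Delta'(K,J,\Delta)\ge\Delta$. Otherwise an ultraproduct of counterexamples would contradict the theorem over an ultrapower of $\mathbb R$.

**Adding tests.** On a finite input set, we can subtract a small constant from each $Q_j$ so that its test is unchanged and it never vanishes. For each task and each $\alpha\in\{\pm1\}^J$, write in the space of readouts
$$\{\alpha_jQ_j>0\text{ for all }j\}=\{Q_{\alpha1}>0,\dots,Q_{\alpha K}>0\}. \tag{6}$$
Together these give $J'=J+K2^J$ tests. All are linear in the $d=\binom{D+\Delta'}{\Delta'}$ monomials of $h(x)$. Call a vector of test outcomes *consistent* if it obeys all the equivalences (6). Every actual input produces a consistent vector.

**Polynomials become parities.** Let $\nu$ be the law of $\zeta=(s_be^{-t_b})_{b\le k}$, where $s$ is uniform on $\{\pm1\}^k$ and $t$ is independent and uniform on $[0,R]^k$.

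A nonzero polynomial of degree at most $d$ has at most $m=(d+1)^k$ nonzero terms. Two given terms have magnitudes within a factor $m$ with probability at most $2\ln m/R$. So with probability at least $1-m^2\ln m/R$ over $t$, one term exceeds the sum of the others in magnitude. The sign of the polynomial is then plus or minus a parity of $s$.

Choose $R$ large, and apply Theorem 4 with a small tolerance $\epsilon'<e^{-R}$. With probability at least $1-2^k\epsilon'-J'm^2\ln m/R$ over the task, the polynomials and $t$, both of the following hold:

- all $J'$ polynomial signs are signed parities of $s$;
- their values are consistent for every one of the $2^k$ vectors $s$.

**At most $K$ parities are independent.** On this event, let $r$ be the rank over $\mathbb F_2$ of the parities corresponding to $Q_1,\dots,Q_J$. A nonempty joint level set of these parities has $2^{k-r}$ points.

By (6), the same set is cut out by $K$ signed parities, so it has at least $2^{k-K}$ points. Hence $r\le K$. The head's rule, applied to these signs, is a function of $K$ parities, and its error is at least $e_K(\Psi)$.

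Whenever $\|z_i(x)-\zeta\|\le\epsilon'$, the true votes equal $s$. Theorem 4 now gives part 1.

**Attaining the bound.** Take as features all products with one factor from each row of $x$, where each factor is either $1$ or an entry of that row. There are $5^k$ of them. Every product of distinct logits is a linear readout of these features. Apply the optimal function to the signs of the $K$ products corresponding to the optimal parities. This proves part 2.

**Majority.** If $K<k$, flipping some nonempty set of votes preserves all $K$ parities. No such flip preserves majority, because majority is positively correlated with every vote. Hence $e_K>0$.

For the quantitative bound, we may assume that the $K$ parities are linearly independent. Gaussian elimination gives $k-K$ votes that are jointly independent of them. Let $A$ be the sum of these votes and $A'$ the sum of the others. Any function of the parities is uncorrelated with $\mathbf 1\{A>0\}-\mathbf 1\{A<0\}$.

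This last variable differs from the majority only when $A$ lies between $0$ and $-A'$. Given $A'$, that has probability at most $(|A'|/2+1)/\sqrt{k-K}$. Since $\mathbb E|A'|\le\sqrt K$, the correlation with majority is at most
$$\frac{\sqrt K+2}{\sqrt{k-K}}\le3\sqrt{\frac K{k-K}} .$$
The error is half of one minus the correlation. ∎

## B Frequently asked questions (FAQs)

1. **ReLU networks can approximate sigmoids. Why does this not contradict Theorem 2?** A network of fixed size has limited precision. The inputs lie closer to the zoo's decision boundary than that precision. The theorem shows that a fixed number of shared features cannot supply the missing accuracy for all tasks.

2. **Could one feature store every task's answer in its digits?** Yes, and the theorems allow this. Heads of the stated fixed complexity cannot decode enough of those digits.

3. **Do these results analyze the boosting rule of Model Zoo?** No. They analyze its prediction rule, with every model serving every task. Whether the same obstruction explains the gaps seen on benchmarks is an empirical question.
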